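# Influence-based partition into any number of communities: a polylogarithmic approximation of the loss in the linear threshold model

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background/Purpose:** The Maximum $K$-Community Partition (MKCP) problem of Lu et al. asks for $K$ nonempty communities that retain as much influence propagation as possible. It is NP-hard when $K$ is part of the input. We ask how well the *loss*, the influence that a partition fails to retain, can be minimized.

**Methods:** In the linear threshold (LT) model, influence is carried by a reverse random walk that stops when it repeats a node. We cluster nodes by the future distribution of this walk at every time scale, and analyze the clusters by entropy and loop-erasure arguments.

**Results:** Every LT network on $n$ nodes has a single hierarchy of communities, carrying $O(\log n)$ cost functions, whose covering costs give the spread of every seed set within a factor $O(\log^{13} n)$. The same hierarchy, with other costs, approximates the weight of the influence paths that meet any node set. From this we obtain a randomized polynomial-time $O(\log^{13} n\log K)$-approximation of the minimum loss, for every LT network and every $K$. In the independent cascade (IC) model, the minimum loss is NP-hard to approximate within $n^{1-\varepsilon}$ on directed networks, for every fixed $\varepsilon>0$.

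**Conclusions:** For general $K$, the approximability of the loss is polylogarithmic under LT and nearly linear under IC. The guarantees concern the loss, and communities have no size constraints.

**Keywords:** Influence propagation; Community partition; Approximation algorithm; Hierarchy

## Background

### Motivation

Community-based methods for influence maximization replace propagation in a whole network by propagation inside its communities [1]. The error of this replacement is the influence lost when the network is divided. Lu et al. [2] made this error the subject of an optimization problem, MKCP. They showed that the influence inside a community is supermodular in the LT model, and used this to solve the case $K=2$ given the influence values. For general $K$ they proved NP-hardness in both the LT and IC models, and proposed hierarchical heuristics without approximation guarantees.

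This leaves two questions. Can the error be provably kept near its minimum for all $K$? And is there a reason why a hierarchy should capture influence at all? We answer both positively for LT, up to polylogarithmic factors.

### Related work

The two models were formalized for influence maximization by Kempe et al. [3], and the expansion of LT influence over simple paths is in Chen et al. [4]. Ni et al. state a $(1-1/e)$ guarantee for maximizing retained influence under LT [5], and a data-dependent guarantee under IC [6]. Their constraints do not force communities to be nonempty, and their guarantees do not bound the loss relative to its minimum.

By the path expansion, minimizing the LT loss is a hypergraph $K$-cut problem with exponentially many hyperedges. For explicit hypergraphs, that problem is polynomial for fixed $K$ [7]. Submodular $5$-partition was recently shown to be polynomial as well [8]. For unrestricted $K$, the best applicable guarantee we know is the ratio $O(K)$ that follows from greedy splitting [9].

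Supermodularity alone is unlikely to give a polylogarithmic ratio. An $\alpha$-approximation for hypergraph $K$-cut gives an $O(\alpha^2)$-approximation for Densest $k$-Subgraph [10], and the latter has no polylogarithmic approximation under the Exponential Time Hypothesis [11].

Our hierarchy is in the spirit of Räcke's tree approximations for graphs [12]. For cuts in general hypergraphs, trees must lose polynomial factors [13]. In probability theory, hitting probabilities of Markov chains are comparable to capacities [14], and those of Brownian motion can be described on the dyadic tree [15]. Our walk has no ambient geometry, and its stopping rule depends on its entire past.

We borrow several techniques:

- ball growing [16], and the idea of passing to a large, well-clustered subset [17];
- the entropy method for random walks [18];
- the formula for the law of a loop-erased walk [19];
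- sampling to preserve cuts [20].

### Our contribution

1. We prove that one hierarchy approximates the LT spread and the LT path load of all node sets within $O(\log^{13} n)$ (Theorem 1).
2. We give a randomized polynomial-time $O(\log^{13} n\log K)$-approximation of the minimum loss under LT (Theorem 2). It needs only the edge weights, and no influence oracle. To our knowledge, this is the first polylogarithmic ratio for general $K$.
3. We prove that under IC the ratio $n^{1-\varepsilon}$ is NP-hard to achieve on directed networks. The ratio $2n$ is achievable when the pairwise influence probabilities are given (Theorem 3).

### Paper organization

The 'Problem description' section fixes the notation. The 'Methods' section constructs the hierarchy, derives the algorithm and proves the hardness result. The 'Results and discussion' section explains the scope of the theorems, and the 'Conclusions' section lists open problems.

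## Problem description

A network is a directed graph $G=(V,E)$ without self-loops, with $n\ge2$ nodes and rational edge weights $w(u,v)\in(0,1]$. Non-edges have weight zero. Components are taken with directions ignored, and a node is *isolated* if it has no incident edge.

1. Both models have a live-edge description [3]. Under IC, each edge $e$ is live independently with probability $w(e)$. Under LT, we require $\sum_u w(u,v)\le1$, and each node $v$ independently makes at most one incoming edge live, choosing $(u,v)$ with probability $w(u,v)$.
2. For $C\subseteq V$, let $p_C(u,v)$ be the probability of a live path from $u$ to $v$ inside $C$. As in [2], let $\sigma(C)=\sum_{u\ne v\in C}p_C(u,v)$.

**Definition 1.** A *$K$-valid disjoint partition* ($K$-VDP) is a partition of $V$ into $K$ nonempty communities. The *loss* and the *crossing influence* of a partition $\mathcal P$ are
$$L(\mathcal P)=\sigma(V)-\sum_{C\in\mathcal P}\sigma(C),\qquad \chi(\mathcal P)=\sum_{u,v\text{ in different communities}}p_V(u,v),$$
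where the second sum is over ordered pairs. For $2\le K\le n$, let $\mathrm{OPT}$ be the minimum loss of a $K$-VDP.

The $K$-VDPs of minimum loss are exactly the optimal solutions of MKCP. Clearly $\chi(\mathcal P)\le L(\mathcal P)$.

From here until the 'Hardness' subsection the model is LT. We use the following additional notation.

3. The *reverse walk* $X_0,X_1,\dots$ moves from $v$ to $u$ with probability $w(u,v)$. With the remaining probability it moves to an absorbing state $\partial$. Its transition matrix is $Q$, and $\Pr_o,\mathbb E_o$ refer to the walk started at $o$. Let $\zeta\le n$ be the first time it enters $\partial$ or repeats a node, and let $T_S$ be the first time it visits $S$.
4. A *path* is a sequence $\gamma$ of distinct nodes that the walk can follow. Its weight $w(\gamma)$ is the product of its transition probabilities, and a single node is a path of weight $1$. Let $\tau(o,z)\le1$ be the total weight of the paths from $o$ to $z$. Put $\tau(o,C)=\sum_{z\in C}\tau(o,z)$ and $b(o)=\tau(o,V)$.
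5. A path is *cut* by a partition if it meets at least two parts. Let $d(C)$ be the total weight of the paths that meet both $C$ and $V\setminus C$.

Following live edges backward produces the reverse walk up to time $\zeta$. Hence $\tau(o,z)=p_V(z,o)$ for $o\ne z$, and $\sigma(C)$ is the weight of the paths in $C$ with at least one edge. In particular, **$L(\mathcal P)$ is the total weight of the paths cut by $\mathcal P$.**

**Definition 2.** The *spread* and the *path load* of $S\subseteq V$ are
$$I(S)=\sum_{o\in V}\Pr\nolimits_o(T_S<\zeta),\qquad H(S)=\sum_{o\in V}\mathbb E_o(\zeta-T_S)_+ .$$

Thus $I(S)$ is the expected number of nodes activated by the seed set $S$. The load $H(S)$ is the weight of the paths that meet $S$, which equals $|S|+\sigma(V)-\sigma(V\setminus S)$. Both are at least $|S|$.

**Definition 3.** A *hierarchy* is a family $\mathcal T$ of subsets of $V$ that contains all singletons and in which any two members are nested or disjoint. For costs $c:\mathcal T\to\mathbb R_{\ge0}$, let $\operatorname{cover}_c(S)$ be the least total cost of a subfamily whose union contains $S$.

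Throughout, $m=\lceil\log_2n\rceil+1$, and the constants in $O(\cdot)$ are absolute.

## Methods

### A hierarchy for the LT model

For $0\le l<m$, define
$$\Phi_l=2^{-l}\sum_{s=0}^{2^l-1}Q^s,\qquad \rho_l(u,v)=\mathrm{TV}\bigl(\Phi_l(u,\cdot),\Phi_l(v,\cdot)\bigr),$$
where TV is total variation distance on $V\cup\{\partial\}$. Two nodes are close in $\rho_l$ if their walks have similar positions at a random time below $2^l$. Each $\rho_l$ is a pseudometric. Since $\Phi_{l+1}=\Phi_l(\mathrm{Id}+Q^{2^l})/2$, we have $\rho_{l+1}\le\rho_l$. Put $\eta=1/(32m^3)$.

**Lemma 1.** *In deterministic polynomial time one can divide $V$ into at most $m$ layers, and divide each layer into level-$l$ clusters for each $0\le l<m$, so that:*

*(a) each level-$l$ cluster has $\rho_l$-diameter at most $1/(4m)$;*

*(b) nodes in distinct level-$l$ clusters of one layer have $\rho_l$-distance greater than $\eta$;*

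*(c) the clusters of all layers and levels form a hierarchy $\mathcal T$.*

*Proof.* To build a layer, start with all nodes not yet in a layer, and thin this set once for each $l$.

In the thinning for $l$, take an unprocessed node $x$. Let $\beta_i$ be the number of unprocessed nodes within $\rho_l$-distance $i\eta$ of $x$. Choose the least $i\ge0$ with $\beta_{i+1}\le(1+\frac1{2m})\beta_i$. Keep the inner ball as a *group*, discard the rest of the outer ball, and mark the outer ball as processed. Repeat until all nodes are processed.

Since $(1+\frac1{2m})^i\le n$, we have $i\le4m\ln n\le4m^2$. Each group therefore has diameter at most $8m^2\eta=1/(4m)$. Distinct groups are more than $\eta$ apart.

The set $U$ that survives all $m$ thinnings is the layer. It contains at least a fraction $(1+\frac1{2m})^{-m}>1/2$ of the starting set, so $m$ layers exhaust $V$.

The level-$l$ clusters of $U$ are the components of the graph on $U$ that joins pairs with $\rho_l\le\eta$. This gives (b). Each cluster lies in one group, which gives (a). The clusters are nested because $\rho_{l+1}\le\rho_l$. Level-$0$ clusters are singletons because $\rho_0(u,v)=1$ for $u\neq v$. This gives (c). □

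The walk may move between clusters very often. The next lemma shows that it nevertheless sees few *distinct* clusters.

**Lemma 2.** *From any starting state, the expected number of level-$l$ clusters visited at times $0,\dots,2^{l+1}-1$ is $O(m^8)$.*

*Proof.* Fix a layer and put $t=2^l$. Let $q_s^r$ be the conditional law of $X_r$ given $X_0,\dots,X_s$. For each $r$ this is a martingale in $s$, and
$$\Phi_l(X_s,\cdot)=\frac1t\sum_{r=s}^{s+t-1}q_s^r .$$
Let $s<s'<2t$. Shifting the averaging interval by $s'-s$ changes this average by at most $(s'-s)/t$ in total variation. Hence
$$\rho_l(X_s,X_{s'})\le\frac{s'-s}{t}+\frac1t\sum_{r=s'}^{s'+t-1}\mathrm{TV}(q_s^r,q_{s'}^r).$$
By Cauchy–Schwarz,
$$\rho_l(X_s,X_{s'})^2\le2\Bigl(\frac{s'-s}{t}\Bigr)^2+\frac2t\sum_{r=0}^{3t-1}\mathrm{TV}(q_s^r,q_{s'}^r)^2. \tag{1}$$

Let $s_1<s_2<\cdots$ be the times below $2t$ at which the walk enters a new level-$l$ cluster of the layer. Set $s_i=2t$ once there are no more. These are bounded stopping times.

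Let $\mathrm{Ent}$ denote Shannon entropy in nats. By optional stopping, the expected relative entropy of $q^r_{s_{i+1}}$ with respect to $q^r_{s_i}$ equals $\mathbb E[\mathrm{Ent}(q^r_{s_i})-\mathrm{Ent}(q^r_{s_{i+1}})]$. Pinsker's inequality and telescoping give
$$\mathbb E\sum_i\mathrm{TV}(q^r_{s_i},q^r_{s_{i+1}})^2\le\tfrac12\ln(n+1).$$

Now sum (1) over consecutive entry times. Each left side exceeds $\eta^2$ by Lemma 1(b), and the first terms on the right sum to at most $8$. The expected number of entries is therefore at most
$$1+\frac{8+3\ln(n+1)}{\eta^2}=O(m^7).$$
There are at most $m$ layers. □

### Costs on the hierarchy

We treat $F=I$ and $F=H$ together. Put $Y_i=\mathbf 1[i<\zeta]$ in the first case and $Y_i=(\zeta-i)_+$ in the second, with $Y_\infty=0$. Then $Y_i$ is nonincreasing in $i$, and
$$F(S)=\sum_o\mathbb E_oY_{T_S}.$$
Let $B_i=\mathbb E[Y_i\mid X_0,\dots,X_i]$ and $B_\infty=0$. Both $B_i$ and $\sqrt{B_i}$ are nonnegative supermartingales. Moreover, $B_i\in[1,n]$ for $i<\zeta$, and $B_i=0$ otherwise.

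The process $B$ depends on the whole past of the walk. We handle this by measuring how long it stays nearly constant. For a path $\xi$ with $i$ edges, put
$$a_t(\xi)=\mathbb E\Bigl[\sqrt{B_{i+t}/B_i}\ \Big|\ (X_0,\dots,X_i)=\xi\Bigr].$$
Then $a_0=1$, and $a_t=0$ for $t\ge n$. Let $t_j=2^{j+1}-2$. A *scale map* assigns to each path $\xi$ an index $j\in\{0,\dots,m-1\}$ with
$$a_{t_j}(\xi)\ge\tfrac{31}{32}\qquad\text{and}\qquad a_{t_{j+1}}(\xi)\le\tfrac{63}{64}. \tag{2}$$

**Lemma 3.** *A scale map exists. With probability at least $1-\delta$, one can construct a deterministic procedure that evaluates a scale map. Construction and evaluation take time polynomial in the input size and $\log(1/\delta)$.*

*Proof.* Suppose we have estimates $\hat a_t(\xi)$ with error at most $1/128$. Take the least $j$ with $\hat a_{t_{j+1}}(\xi)\le125/128$. It exists because $t_m\ge n$. It satisfies (2), by minimality if $j\geq1$ and because $a_0=1$ if $j=0$.

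For a given past, $B_i$ is the mean of a variable in $[0,n]$ that we can simulate. It is zero exactly when $i\ge\zeta$, and is otherwise at least $1$. Two nested rounds of sampling and Hoeffding's inequality therefore give the required estimates for a given $\xi$, with failure probability at most $\delta n^{-(n+1)}$, within the stated time.

Draw the random bits of this estimator once and reuse them for every $\xi$. There are at most $n^{n+1}$ paths, so a union bound finishes the proof. □

Fix a scale map. Call $i<\zeta$ a *scale-$j$ time* if $(X_0,\dots,X_i)$ is assigned $j$. For $D\subseteq V$, let $\theta_j(D)$ be the first scale-$j$ time at which the walk is in $D$, or $\infty$ if there is none. Define
$$\bar c_j(D)=\sum_o\mathbb E_oY_{\theta_j(D)} .$$

**Lemma 4.** *For every nonempty $S\subseteq V$ and every $j$, there is a family $\mathcal C\subseteq\mathcal T$ of at most $|S|$ clusters that covers $S$ and satisfies*
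$$\sum_{D\in\mathcal C}\bar c_j(D)\le O(m^{12})\,F(S).$$

*Proof.* We first choose the clusters. We then show that their union is cheap, and that one walk is charged to few of them.

*Step 1: choosing the clusters.* Let $h(v)=\Pr_v(T_S<2^j)$, with $h(\partial)=0$. For $u\in S$ we have $\Phi_0h(u)=1$. Let $l(u)$ be the least $l<j$ with
$$\Phi_lh(u)-\Phi_{l+1}h(u)\ge\frac1{2m},$$
and let $l(u)=j$ if there is none. In either case $\Phi_{l(u)}h(u)\ge1/2$.

Let $D(u)$ be the level-$l(u)$ cluster containing $u$. Let $\mathcal C$ consist of the inclusion-maximal sets among the $D(u)$. Give each member the level $l(u)$ of one node $u$ that produced it. The members of $\mathcal C$ are disjoint. Write $W$ for their union, and $W_l$ for the union of those with level $l$.

Let $v\in W_l$. Lemma 1(a) gives $\Phi_lh(v)\ge1/4$. Also, $Q^sh(v)$ is the probability of visiting $S$ during $[s,s+2^j)$. Since $2^l+2^j-2\le t_j$,
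$$\Pr\nolimits_v(T_S\le t_j)\ge\tfrac14. \tag{3}$$

Call a time $r$ a *departure* if $X_r\in S$ and the walk avoids $S$ during $(r,r+2^j]$. Any two departures are more than $2^j$ apart. We claim that, for $l<j$ and $v\in W_l$,
$$\Pr\nolimits_v\bigl(\text{some departure lies in }[0,2^{l+1})\bigr)\ge\frac1{2m}. \tag{4}$$

Put $t=2^l$ and $g=h-Q^th$, which takes values in $[-1,1]$. We have $\Phi_lg=2(\Phi_lh-\Phi_{l+1}h)$. So $\Phi_lg(u)\ge1/m$ at the node $u$ that produced the cluster of $v$, and Lemma 1(a) gives $\Phi_lg(v)\ge1/(2m)$.

For each $s<t$, the quantity $Q^sg(v)$ is at most the probability that the walk visits $S$ during $[s,s+t)$ and avoids it during $[s+t,s+t+2^j)$. On that event, the last visit before time $s+t$ is a departure. Averaging over $s$ proves (4).

*Step 2: the union is cheap.* Put $\theta=\theta_j(W)$, and condition on the walk up to a finite value of $\theta$. Let $R=B_{\theta+t_j}/B_\theta$. Then $\mathbb ER\le1$, and $\mathbb E\sqrt R\ge31/32$ by (2). Hence $\mathbb E(\sqrt R-1)^2\le1/16$.

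Let $\mathcal E$ be the event that $S$ is visited during $[\theta,\theta+t_j]$. It has probability at least $1/4$ by (3). The triangle inequality in $L^2$ gives
$$\sqrt{\mathbb E[R\mathbf 1_{\mathcal E}]}\ge\sqrt{\Pr(\mathcal E)}-\sqrt{\mathbb E(\sqrt R-1)^2}\ge\tfrac12-\tfrac14 .$$
The event $\mathcal E$ is determined by time $\theta+t_j$, and on it $Y_{T_S}\ge Y_{\theta+t_j}$. Thus the conditional expectation of $Y_{T_S}$ is at least $B_\theta/16$. Taking expectations and summing over starting nodes,
$$\bar c_j(W)\le16F(S). \tag{5}$$

*Step 3: a window of $2^{j+2}$ steps meets few members of $\mathcal C$.* Start the walk anywhere, and fix $l<j$. Within the time window $[0,2^{j+2})$, open an interval of length $2^{l+1}$ at the first visit to $W_l$. Open another at the first visit after that interval ends, and so on.

These intervals are disjoint and lie in $[0,5\cdot2^j)$, which contains at most five departures. By (4) and the strong Markov property, each opened interval contains a departure with conditional probability at least $1/(2m)$. So at most $10m$ intervals are opened in expectation.

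By Lemma 2, each interval meets $O(m^8)$ level-$l$ clusters in conditional expectation. For $l=j$, two intervals of length $2^{j+1}$ cover the whole window. Summing over $l$, the window meets $O(m^{10})$ members of $\mathcal C$ in expectation.

*Step 4: few windows contain all scale-$j$ times.* Condition on the walk up to an arbitrary finite stopping time. Let $r_1$ be the first later scale-$j$ time, and let $r_{i+1}$ be the first scale-$j$ time that is at least $r_i+t_{j+1}$. By (2) and optional stopping,
$$\mathbb E\bigl[\sqrt{B_{r_{i+1}}}\ \big|\ X_0,\dots,X_{r_i}\bigr]\le\tfrac{63}{64}\sqrt{B_{r_i}}\quad\text{when }r_i<\infty .$$
Since $1\le B_{r_i}\le n$ when $r_i$ is finite, $\Pr(r_i<\infty)\le\sqrt n\,(63/64)^{i-1}$. The expected number of finite $r_i$ is therefore $O(m)$.

The windows $[r_i,r_i+2^{j+2})$ contain all later scale-$j$ times. By Step 3, the conditional expected number of members of $\mathcal C$ visited at later scale-$j$ times is at most some integer $\mu=O(m^{11})$.

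*Step 5: summing the costs.* Let $N\le n$ be the total number of members of $\mathcal C$ visited at scale-$j$ times. The running count grows by at most one per step. By Step 4 and Markov's inequality, whenever it reaches a multiple of $2\mu$, it reaches the next multiple with conditional probability at most $1/2$. Hence
$$\Pr(N>8m\mu)\le2^{-3m}\le n^{-3}.$$
For each $D\in\mathcal C$ we have $Y_{\theta_j(D)}\le Y_{\theta_j(W)}\le n$. Therefore
$$\sum_{D\in\mathcal C}\bar c_j(D)\le\sum_o\mathbb E_o\bigl[N\,Y_{\theta_j(W)}\bigr]\le8m\mu\,\bar c_j(W)+1 .$$
The lemma follows from (5) and $F(S)\ge1$. □

**Theorem 1.** *Every LT network has a hierarchy $\mathcal T$, computable in deterministic polynomial time, with the following property. For each $F\in\{I,H\}$ there are costs $c_0,\dots,c_{m-1}:\mathcal T\to\mathbb R_{\ge0}$ such that*
$$F(S)\le\sum_{j=0}^{m-1}\operatorname{cover}_{c_j}(S)\le O(\log^{13}n)\,F(S)\qquad\text{for all }S\subseteq V .$$
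*Such costs can be computed with probability at least $1-\delta$, in time polynomial in the input size and $\log(1/\delta)$.*

*Proof.* Take $\mathcal T$ from Lemma 1 and a scale map from Lemma 3. Each $\bar c_j(D)$ is a sum of $n$ means of variables in $[0,n]$ that we can simulate. With fresh samples, compute costs satisfying $\bar c_j\le c_j\le\bar c_j+1$ on $\mathcal T$.

The upper bound follows from Lemma 4, since the estimation error of each cover there is at most $|S|\le F(S)$.

For the lower bound, take any covers $\mathcal C_0,\dots,\mathcal C_{m-1}$ of $S$. If $T_S<\zeta$, then $T_S$ is a scale-$j$ time for some $j$, and $X_{T_S}$ lies in some $D\in\mathcal C_j$. Then $\theta_j(D)\le T_S$. Consequently, on every outcome,
$$Y_{T_S}\le\sum_j\sum_{D\in\mathcal C_j}Y_{\theta_j(D)} .$$
Take expectations and sum over starting nodes. □

**Corollary 1.** *Given an LT network, $F\in\{I,H\}$, $U\subseteq V$ and $k\le|U|$, one can find a $k$-subset of $U$ that minimizes $F$ within a factor $O(\log^{13}n)$. The success probability and running time are as in Theorem 1.*

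*Proof.* We minimize $\sum_j\operatorname{cover}_{c_j}(S)$ exactly, by dynamic programming on the inclusion forest of $\mathcal T$. A state consists of a cluster $D$, the set of indices $j$ for which a proper ancestor of $D$ has been bought, and the number of nodes to select from $D\cap U$.

At $D$, try every set of further indices for which to buy $D$, and distribute the required number among its children by a knapsack computation. A leaf may be selected only if it lies in $U$ and is covered for every index. The roots are combined by one more knapsack computation. There are $2^m\le4n$ sets of indices, so the time is polynomial. □

### From partitions to node sets

Lu et al. [2] observed that a partition loses more than its crossing influence, because a path can leave a community and return. We show that a community can be replaced by a *core* for which this effect costs only a logarithmic factor. Communities with empty cores can be broken into singletons cheaply.

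For $A\subseteq V$ and $v\in A$, let $\alpha_A(o,v)$ be the weight of the paths from $o$ to $v$ that meet $A$ only at $v$. Splitting a path at its first node in $A$ shows that
$$\text{the paths from $o$ that meet $A$ have weight at most }\sum_{v\in A}\alpha_A(o,v)\,b(v). \tag{6}$$
The two pieces counted on the right may intersect. The next lemma controls this. Put $\varphi(x)=x(2+\ln(1/x))$, with $\varphi(0)=0$.

**Lemma 5.** *For all $o,z\in V$ and $A\subseteq V$,*
$$\sum_{v\in A}\alpha_A(o,v)\,\tau(v,z)\le\varphi(\tau(o,z)).$$

*Proof.* The left side is the weight of the pairs $(\gamma,\gamma')$ in which $\gamma$ runs from $o$ to its first node $v\in A$, and $\gamma'$ runs from $v$ to $z$. If $\tau(o,z)=0$ there are no such pairs, so assume $\tau(o,z)>0$.

The paths $\gamma$ that contain $z$ are mutually exclusive initial segments of the walk, and each implies $T_{\{z\}}<\zeta$. Since $\tau(v,z)\le1$, their pairs contribute at most $\tau(o,z)$.

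Suppose $z\notin\gamma$, and let $x$ be the first node of $\gamma$ that lies on $\gamma'$. Following $\gamma$ to $x$ and then $\gamma'$ to $z$ gives a path $\pi$ from $o$ to $z$. If $x=v$, then $\pi$ is the whole concatenation. Otherwise the omitted part is a first-return loop at $x$, which avoids $z$ and all nodes before $x$ on $\pi$. The pair is determined by $\pi$ and the omitted loop, if any, because we can reinsert the loop and split at the first visit to $A$.

Let $r_x(\pi)$ be the total weight of all such first-return loops at $x$, and put $R(\pi)=\sum_{x\in\pi,\,x\ne z}r_x(\pi)$. The remaining pairs contribute at most $\sum_\pi w(\pi)(1+R(\pi))$.

Now run the walk from $o$ until it visits $z$, without stopping at repetitions, and erase loops in chronological order. A walk with loop erasure $\pi$ decomposes uniquely into the steps of $\pi$ and, at each $x\neq z$, a sequence of the first-return loops just described [19]. Its loop erasure therefore equals $\pi$ with probability
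$$w(\pi)\prod_{x\in\pi,\,x\ne z}\frac1{1-r_x(\pi)}\ \ge\ w(\pi)e^{R(\pi)} .$$
These probabilities sum to at most $1$, while $\sum_\pi w(\pi)=\tau(o,z)$. Jensen's inequality gives
$$\sum_\pi w(\pi)R(\pi)\le\tau(o,z)\ln\frac1{\tau(o,z)} .$$
Adding the contributions proves the lemma. □

**Lemma 6.** *Let $\mathcal P$ be a $K$-VDP of an LT network, with loss $L$, and let $1\le k<K$. At least one of the following holds.*

*(a) Some $(K-k+1)$-VDP $\mathcal P'$ has $\sum_{C\in\mathcal P'}d(C)\le(24+16\ln n)L$.*

*(b) Some set $S$ of $k$ non-isolated nodes has $H(S)\le2L$.*

*Proof.* We use one observation twice. Suppose there are $K-k+1$ disjoint nonempty sets whose $d$-values sum to at most $\Delta$. Keep $K-k$ of them, and take all other nodes as the last community. Since $d$ is symmetric and subadditive, this gives a $(K-k+1)$-VDP whose $d$-values sum to at most $2\Delta$.

*Case 1: $L<1$.* For $v\in C\in\mathcal P$, let $b_C(v)\ge1$ be the weight of the paths from $v$ that stay in $C$. All other paths from $v$ are cut, so $b(v)\le b_C(v)+L\le2b_C(v)$.

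By (6), the paths that start outside $C$ and meet $C$ have weight at most
$$2\sum_{o\notin C}\sum_{v\in C}\alpha_C(o,v)\,b_C(v).$$
Here the two pieces share only $v$, so they form a cut path that ends in $C$. Summed over $C$, this expression is at most $2L$. The paths that start in $C$ and leave it contribute a further $L$ in total. Thus $\sum_Cd(C)\le3L$, and (a) follows.

*Case 2: $L\ge1$.* Define the core of $C\in\mathcal P$ by
$$C^\circ=\{v\in V:\ \tau(v,C)>b(v)/2\}.$$
The cores are disjoint, although $C^\circ$ need not lie in $C$.

A path counted by $d(C^\circ)$ either starts outside $C$ and meets $C^\circ$, or starts in $C$ and meets $V\setminus C^\circ$. On $C^\circ$ we have $b(v)\le2\tau(v,C)$, and outside it we have $b(v)\le2\tau(v,V\setminus C)$. By (6) and Lemma 5,
$$d(C^\circ)\le2\sum_{o\notin C,\ z\in C}\varphi(\tau(o,z))+2\sum_{o\in C,\ z\notin C}\varphi(\tau(o,z)).$$
The inequality $x\ln(1/(xn^2))\le n^{-2}$ gives $\varphi(x)\le2(1+\ln n)x+n^{-2}$. Hence
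$$\sum_{C\in\mathcal P}d(C^\circ)\le8(1+\ln n)\,\chi(\mathcal P)+4\le(12+8\ln n)L. \tag{7}$$
If at least $K-k+1$ cores are nonempty, (a) follows.

Otherwise at least $k$ communities have empty cores. Let $S_0$ be their union. An isolated node belongs to the core of its own community, so $S_0$ contains no isolated node.

If $C^\circ$ is empty, then $\tau(v,C)\le\tau(v,V\setminus C)$ for all $v\in C$. So the paths inside $C$, including the single nodes, have weight at most $\sum_{v\in C}\tau(v,V\setminus C)$. Every path that meets $S_0$ is cut or lies inside one of these communities. Therefore $H(S_0)\le L+\chi(\mathcal P)\le2L$, and any $k$ nodes of $S_0$ give (b). □

### Approximation algorithm for MKCP

Losses can be exponentially small, so we need estimates with relative error.

**Lemma 7.** *With probability at least $1-\delta$, in time polynomial in the input size and $\log(1/\delta)$, one can construct a weighted hypergraph on $V$ with the following property. For every partition $\mathcal P$, the weight $\hat L(\mathcal P)$ of the cut hyperedges satisfies*
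$$\tfrac12L(\mathcal P)\le\hat L(\mathcal P)\le\tfrac32L(\mathcal P).$$

*Proof.* Assign each path with at least one edge to its lightest edge, breaking ties by a fixed order. For each edge $e$, sample $M$ independent live-edge graphs conditioned on $e$ being live. Add each live path assigned to $e$ as a hyperedge of weight $w(e)/M$. Each sample has at most $n^2$ live paths, and $\mathbb E\hat L(\mathcal P)=L(\mathcal P)$.

A cut path contains an edge between two parts. That edge is itself a cut path, so its weight is at most $L(\mathcal P)$. The lightest edge of the path is no heavier. Hence each sample contributes at most $n^2L(\mathcal P)/M$ to $\hat L(\mathcal P)$.

If $L(\mathcal P)=0$, the claim is immediate. Otherwise, Chernoff's bound gives failure probability at most $2\exp(-M/(12n^2))$. There are at most $n^n$ partitions, so $M=O(n^2(n\log n+\log(1/\delta)))$ suffices. □

We also use a theorem of Zhao, Nagamochi and Ibaraki [9]. Let $\hat d$ be a nonnegative symmetric submodular function given by a value oracle, and let $2\le k'\le n$. Then greedy splitting finds, in polynomial time, a partition into $k'$ nonempty parts that minimizes $\sum_C\hat d(C)$ within a factor $2-2/k'$. We apply it to the hypergraph cut function $\hat d(C)=\hat L(\{C,V\setminus C\})$.

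**Algorithm 1** Split-or-isolate algorithm for MKCP

**Input:** an LT network $G$ and an integer $2\le K\le n$.
**Output:** a $K$-VDP of $G$.

1. Set $G'\leftarrow G$.
2. While $G'$ has $\kappa<K$ components:
   - (a) Set $k\leftarrow\lceil(K-\kappa)/2\rceil$, and apply Lemma 7 to $G'$.
   - (b) Let $\mathcal P_1$ be the $(K-k+1)$-VDP found by greedy splitting of $\hat d$.
   - (c) Apply Corollary 1 to $G'$, with $F=H$, to choose a set $S$ of $k$ non-isolated nodes. Let $\mathcal P_2$ consist of $V\setminus S$ and the singletons of $S$.
   - (d) Take whichever of $\mathcal P_1,\mathcal P_2$ has smaller $\hat L$, and delete from $G'$ all edges between its parts.
3. Merge the components of $G'$ arbitrarily into $K$ communities, and return them.

**Theorem 2.** *For every LT network and every $2\le K\le n$, Algorithm 1 runs in time polynomial in the input size. With probability at least $1-1/n$, it returns a $K$-VDP with loss at most $O(\log^{13}n\,\log K)\cdot\mathrm{OPT}$.*

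*Proof.* Deleting edges leaves an LT network. Consider one round, and put $r=K-\kappa$. There are at least $n-\kappa\ge r\ge k$ non-isolated nodes, so step (c) is well defined.

If $\mathcal P_1$ is chosen, the new graph has at least $K-k+1$ components, so the deficit falls from $r$ to at most $k-1\le r/2$. Suppose $\mathcal P_2$ is chosen. Isolating $i$ nodes of a component with at least two nodes creates at least $i/2$ additional components. The deficit then falls to at most $r-k/2\le3r/4$.

Thus there are $O(\log K)$ rounds, each taking polynomial time. Choose $\delta$ so that all calls to Lemma 7 and Corollary 1 succeed with probability at least $1-1/n$, and assume that they do.

Every path of $G'$ is a path of $G$ with the same weight. An optimal $K$-VDP of $G$ therefore has loss at most $\mathrm{OPT}$ in $G'$. Apply Lemma 6 to this partition in $G'$, and measure all quantities in $G'$.

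In case (a), Lemma 7 and the guarantee of greedy splitting give
$$L(\mathcal P_1)\le\sum_{C\in\mathcal P_1}d(C)\le6(24+16\ln n)\,\mathrm{OPT}.$$
In case (b), Corollary 1 gives
$$L(\mathcal P_2)\le H(S)\le O(\log^{13}n)\,\mathrm{OPT}.$$
Comparing the candidates through $\hat L$ costs at most a factor $3$. So each round destroys paths of total weight $O(\log^{13}n)\,\mathrm{OPT}$.

Every path that survives all rounds lies inside one output community. Summing over the rounds proves the theorem. □

### Hardness

We now turn to the IC model, where no comparable guarantee is possible unless P = NP.

**Theorem 3.** *Consider the IC model on directed networks, with $K$ part of the input.*

*(a) For every fixed $\varepsilon>0$, it is NP-hard to approximate the minimum loss within $n^{1-\varepsilon}$. This holds even for strongly connected networks with all edge probabilities equal to $1$.*

*(b) Given the probabilities $p_V(u,v)$, a $2n$-approximation can be found in polynomial time.*

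*Proof.* (a) We reduce from Independent Set. Let $\Gamma$ be a graph with vertex set $A$ of size $a\ge2$, and let $1\le k\le a$. Put $N=(2a)^{\lceil6/\varepsilon\rceil}$.

The network contains $A$, a directed cycle $Z_0$, and a directed cycle $Z_e$ for each edge $e$ of $\Gamma$. Every cycle has $N$ new nodes, one of which is its *port*. Join each $u\in A$ in both directions to the port of $Z_0$, and to the port of each $Z_e$ with $u\in e$. All probabilities are $1$, and $K=k+1$. The network is strongly connected, and $N\le n\le2a^2N$.

Suppose $\Gamma$ has an independent set of size $k$. Make its nodes singleton communities. Each $Z_e$ keeps one of its two neighbors in $A$, so the remaining nodes are still strongly connected. The loss is at most $2an$.

Suppose there is no such set, and consider any $K$-VDP. There are three cases.

- *Some cycle is divided.* For two nodes $x,y$ of that cycle, the only simple paths from $x$ to $y$ and from $y$ to $x$ follow the cycle. Together they use all of it, so one of the two ordered pairs is lost. The loss is at least $N(N-1)/2$.
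- *Two undivided cycles lie in different communities.* The loss is at least $N^2$.
- *All cycles lie in one community.* The other $k$ communities together contain at least $k$ nodes of $A$, and hence both ends of some edge $e$. Then $Z_e$ cannot reach $Z_0$ inside its community, and the loss is at least $N^2$.

In every case the loss is at least $N^2/4$. The gap is at least
$$\frac{N^2}{8an}\ge\frac{n}{32a^5}>n^{1-\varepsilon},$$
because $n^\varepsilon\ge(2a)^6$.

(b) Fix a partition and a live-edge graph. If a pair $(u,v)$ is lost, then $u$ reaches some node outside its community. Each $u$ is the first node of fewer than $n$ lost pairs. Taking expectations gives $\chi(\mathcal P)\le L(\mathcal P)\le n\chi(\mathcal P)$.

The function $\chi$ is the $K$-cut objective of the undirected graph with weights $p_V(u,v)+p_V(v,u)$. Minimum $K$-cut has a polynomial-time $2$-approximation [21], and its output has loss at most $2n\cdot\mathrm{OPT}$. □

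## Results and discussion

Theorem 1 gives a worst-case justification for describing LT influence by a hierarchy. A forest with fewer than $2n$ clusters, each carrying $O(\log n)$ numbers, approximates the spread of all $2^n$ seed sets. The forest depends only on the edge weights. It does not depend on the seed set or on $K$. Corollary 1 uses it to find approximately least influential sets of any prescribed size.

Inequality (7) addresses the gap between crossing influence and loss. Under LT, reassign each node to the community that supplies the majority of its incoming influence, counting the node itself, when such a community exists. The resulting cores have total boundary weight $O(\chi\log n+1)$. The obstacle for MKCP is that cores may be empty, and Theorem 1 handles exactly those communities.

The results have three limits:

- The ratio in Theorem 2 is for the loss. It implies that the retained influence is at least $\sigma(V)-O(\log^{13}n\log K)\,\mathrm{OPT}$, but we claim no multiplicative ratio for the retained influence.
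- As in [2], communities need only be nonempty, and the algorithm may return many singletons.
- We have not optimized the exponents or run experiments. The improvement over the ratio $O(K)$ is asymptotic, and applies when $K$ exceeds a sufficiently large power of $\log n$.

## Conclusions

For an arbitrary number of communities, the minimum influence loss can be approximated within a polylogarithmic factor in the LT model. In the directed IC model, the factor $n^{1-\varepsilon}$ is NP-hard to achieve. The LT algorithm rests on a structural fact: the spread and path load of all node sets are approximated by covers from one hierarchy.

Three questions remain open here: the best possible ratio under LT, whether a polylogarithmic ratio survives when community sizes are prescribed exactly, and the approximability of the loss on undirected IC networks.
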